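\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Divide-and-Conquer ERM with Loss-Based Routing:\\ Centralized Rates on Every Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide-and-conquer learning splits $N$ examples at random into $m$ parts of size $n=N/m$ and averages the local empirical risk minimizers (ERMs). For general convex losses this can be no better than using a single part. We show that the obstacle is the random split. We analyze a rule that offers an example to two processors and favours the one whose current ERM has the larger loss on it. For any convex Lipschitz losses in dimension $h$, any data set and any ERM solver, fewer than $N$ such moves produce a partition in which each local ERM is, in expectation, an $O(h/n)$-approximate minimizer of the \emph{global} empirical risk. For i.i.d.\ data its excess risk is $O(1/\sqrt N+h/n)$. Thus every processor attains the centralized rate, without averaging, for $m$ up to $\sqrt N/h$. No way of partitioning improves this guarantee by more than a constant factor. We also obtain the rate $1/N$ for smooth strongly convex losses, and local errors below $n^{-1/2}$ for non-convex problems, including zero--one loss over any fixed VC class.
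\end{abstract}

\section{Introduction}
When a data set is too large for one solver, a common remedy is to divide it among several. Given examples $z_1,\dots,z_N$, a hypothesis space $\cH$ and a loss $\ell$, the global ERM is
\[
\hat f\in\argmin_{f\in\cH}\hat R(f),\qquad \hat R(f):=\frac1N\sum_{s=1}^N\ell(f,z_s).
\]
Divide-and-conquer ERM partitions the indices into $\cS_1,\dots,\cS_m$, of average size $n=N/m$, and computes
\[
\hat f_i\in\argmin_{f\in\cH}\sum_{s\in\cS_i}\ell(f,z_s),\qquad \bar f=\frac1m\sum_{i=1}^m\hat f_i .
\]
The basic question is how large $m$ can be before the accuracy of $\hat f$ is lost. Polynomially many processors are allowed for square loss in a reproducing kernel Hilbert space (RKHS) \cite{ZDW15,LGZ17}, and for strongly convex losses with Lipschitz Hessians \cite{ZDW13}.

Liu, Ding and Wang \cite{LDW20} asked for a theory that covers general losses and hypothesis spaces. They reach $m\approx\sqrt N$ under a \emph{diversity} assumption, which requires the local estimators to be far apart. For a random split, some extra assumption is unavoidable. Take $\ell(f,z)=-zf$ on $[0,1]$, where $z=\pm1$ has mean $n^{-1/2}$. Each local ERM picks the wrong endpoint with constant probability. Since the loss is linear, $\bar f$ has expected excess risk of order $n^{-1/2}$ for every $m$. Smoothness and strong convexity do not prevent such failures \cite{ZDW13}.

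Diversity is a property of the partition, and the partition can be chosen. We therefore ask what divide-and-conquer ERM can achieve with the best partition, and whether that partition can be found without solving the global problem. The answer is to remove diversity, by sending examples to the processors that fit them badly. Write
\[
\Delta(f):=\hat R(f)-\hat R(\hat f)
\]
for the global empirical suboptimality. Our contributions are as follows.
\begin{itemize}
\item \textbf{Result I}. For convex Lipschitz losses and a logarithmic covering number with parameter $h$, every processor satisfies $\E\Delta(\hat f_i)=O(h/n)$ and has expected excess risk $O(N^{-1/2}+h/n)$. Smoothness, strong convexity and a small optimal risk are not needed. In fixed dimension, $n$ routed examples are worth up to order $n^2$ random ones. The result extends to infinite-dimensional spaces.
\item \textbf{Result II}. For smooth, strongly convex regularized losses, $\E\|\hat f_i-\hat f\|=O(h\log n/n)$. This gives the rate $h/N$ sought in \cite{LDW20}, for $m$ up to $\sqrt{N/h}/\log N$, with no diversity assumption.
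\item \textbf{Result III}. For arbitrary bounded losses, the error is controlled by the approximate rank of the matrix of losses. This covers non-convex spaces, in which local estimators cannot be averaged.
\item \textbf{Result IV}. The bound $h/n$ is optimal among all partitions when the ERM solver is arbitrary. The order $1/n$ in Results I and II is optimal for every solver.
\end{itemize}
Section II states the results, Section III compares them with earlier work, and Section IV concludes. The proofs are in Section V.

\section{Main Results}
Throughout, $m\ge2$ and $n\ge2$, all minima are assumed to be attained, and $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. The data set is arbitrary unless we say that it is i.i.d. In that case $R(f)=\E_z\ell(f,z)$ is the risk, $f_\ast$ minimizes it over $\cH$, and the usual measurability conditions are assumed. When $\cH$ lies in a separable Hilbert space, we measure its size in two ways.

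\begin{definition}[covering number and width]
$C(\cH,\epsilon)$ is the least number of balls of radius $\epsilon$, centred in $\cH$, that cover $\cH$. The $k$th width is
\[
w_k=\inf_{\dim V\le k}\ \sup_{f,f'\in\cH}\operatorname{dist}(f-f',V),
\]
where $V$ ranges over linear subspaces.
\end{definition}

\subsection{The Routing Rule}
A \emph{solver} is any map that assigns to each set of examples a minimizer of its total loss. Ties may be broken adversarially, and the empty set may be mapped to any element of $\cH$. Let $\rho$ be a symmetric function with $|\ell(f,z)-\ell(f',z)|\le\rho(f,f')$. Except in Theorem~\ref{thm:strong}, we take $\rho\equiv1$.

\begin{definition}[loss-based routing]
Start by assigning each example to an independent, uniformly random processor. A \emph{move} consists of three steps.
\begin{enumerate}
\item Draw an index $s$ and two processors $i,j$, independently and uniformly.
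\item Take $z_s$ from its current holder. Give it to $i$ with probability
\[
\frac12+\frac{\ell(\hat f_i,z_s)-\ell(\hat f_j,z_s)}{4\rho(\hat f_i,\hat f_j)},
\]
and otherwise to $j$. Here $0/0=0$, and $\hat f_i,\hat f_j$ are the local ERMs before the move.
\item Recompute the local ERMs of the parts that changed.
\end{enumerate}
Stop after $\nu$ moves, where $\nu$ is independent and uniform on $\{0,\dots,N-1\}$.
\end{definition}

In Theorems~\ref{thm:convex}--\ref{thm:nonconvex}, $\hat f_i$ is the local ERM at the stopping time. Every example is used exactly once, with weight one. By symmetry $\E|\cS_i|=n$. With probability at least $1-mNe^{-n/64}$, no part ever has more than $2n$ examples (see Section V-A). With $\rho\equiv1$, a routing decision uses two loss values, and no gradient or model is exchanged.

\subsection{Assumptions}
\begin{assumption}[\textbf{logarithmic covering number}]\label{as:log}
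For an integer $h\ge1$ and all $\epsilon\in(0,1]$, $\log C(\cH,\epsilon)\le h\log(3/\epsilon)$.
\end{assumption}
This holds for every subset of $\R^h$ of diameter at most one.

\begin{assumption}[\textbf{polynomial covering number and width}]\label{as:poly}
For some $h>1/2$ and $B>0$, we have $\log C(\cH,\epsilon)\le B\epsilon^{-1/h}$ for all $\epsilon\in(0,1]$ and $w_k\le Bk^{-h}$ for all $k\ge1$.
\end{assumption}
The standard example is an ellipsoid with semi-axes of order $k^{-h}$.

\begin{assumption}[\textbf{convex loss}]\label{as:convex}
$\cH$ is compact and convex with diameter at most one, and $\ell(\cdot,z)$ is convex and $1$-Lipschitz for every $z$.
\end{assumption}
The constants only fix the scale. The hinge, absolute and pinball losses are included.

\begin{assumption}[\textbf{smooth regularized loss}]\label{as:strong}
On $\R^h$, $\ell(f,z)=\ell_0(f,z)+\frac\eta2\|f\|^2$, where $\ell_0(\cdot,z)$ is convex and $1$-Lipschitz and $\nabla\ell(\cdot,z)$ is $G$-Lipschitz. We write $\kappa=G/\eta$.
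\end{assumption}
Under Assumption~\ref{as:strong}, we take $\cH$ to be the ball of radius $1/\eta$. It contains the unconstrained minimizer of every average of the losses, and $\ell$ is $2$-Lipschitz on it.

\subsection{Risk Bounds}
\begin{theorem}\label{thm:convex}
Under Assumption~\ref{as:convex}, put
\[
\varepsilon_n=\inf_{k\ge1}\Big\{\frac kn+\frac{w_k}{\sqrt n}\Big\}
+\inf_{0<\delta\le1}\Big\{\delta+\frac1n\int_\delta^1\log\big(2C(\cH,\epsilon)\big)\,d\epsilon\Big\}.
\]
For every data set, solver and processor $i$,
\[
\E\Delta(\hat f_i)\lesssim\varepsilon_n .
\]
If the data are i.i.d., then
\[
\E R(\hat f_i)-R(f_\ast)\lesssim N^{-1/2}+\varepsilon_n .
\]
Under Assumption~\ref{as:log}, $\varepsilon_n\lesssim h/n$. Under Assumption~\ref{as:poly}, $\varepsilon_n=O\big(n^{-\min\{h,\frac{2h+1}{2h+2}\}}\big)$, with a constant depending on $h$ and $B$.
\end{theorem}

The theorem has three consequences.
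\begin{itemize}
\item[1)] Under Assumption~\ref{as:log}, every processor attains the minimax rate $N^{-1/2}$ of centralized learning when $m\le\sqrt N/h$. By convexity, so does $\bar f$.
\item[2)] Under Assumption~\ref{as:poly}, the same holds for $m\le N^{h/(2h+1)}$ if $h\ge1/\sqrt2$, and for $m\le N^{1-1/(2h)}$ otherwise. The rule does not need to know $h$.
\item[3)] In dimension $h$, a black-box ERM solver reaches excess risk $\epsilon$ when called on sets of about $h/\epsilon$ examples. On a random sample it needs $\Omega(1/\epsilon^2)$ examples, even for $h=1$.
\end{itemize}

\begin{theorem}\label{thm:strong}
Under Assumption~\ref{as:strong}, run the rule with $\rho(f,f')=2\|f-f'\|$. For every data set and processor $i$,
\[
\E\|\hat f_i-\hat f\|\lesssim\frac{\kappa^4h\log n}{\eta n}.
\]
If the data are i.i.d., then with probability at least $1-\delta$,
\[
R(\hat f_i)-R(f_\ast)\lesssim\frac{\kappa}{\eta\delta^2}\Big(\frac1N+\frac{\kappa^8h^2\log^2n}{n^2}\Big).
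\]
Both bounds also hold for $\bar f$.
\end{theorem}

For fixed $\kappa,\eta,\delta$, the excess risk is $O(h/N)$ when $m\le\sqrt{N/h}/\log N$, and $O(1/N)$ when $m\le\sqrt N/(h\log N)$. If $m$ is of smaller order than the latter threshold, then $\sqrt N(\hat f_i-\hat f)\to0$ in probability. Each local ERM is then first-order equivalent to the global one.

\subsection{Risk Bounds without Convexity}
We regard a function of the examples as a vector $\phi\in\R^N$, and write
\[
P\phi=\frac1N\sum_s\phi(s),\qquad \ip\phi\psi_P=P(\phi\psi),\qquad \|\phi\|_P^2=P\phi^2 .
\]
Let $\ell_f(s)=\ell(f,z_s)-\ell(\hat f,z_s)$, so that $P\ell_f=\Delta(f)$.

\begin{theorem}\label{thm:nonconvex}
Let $\cH$ be any set, and assume $|\ell(f,z)-\ell(f',z)|\le1$. Suppose that $\{\ell_f:f\in\cH\}$ contains a $(1/n)$-net of itself in the maximum norm with at most $e^H/2$ elements. Suppose also that there is a subspace $E\subset\R^N$ of dimension at most $k$, where $k\ge1$, such that every $\ell_f$ can be written as
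\[
\ell_f=p_f+u_f,\qquad p_f\in E,\quad \|u_f\|_P\le\sigma,\quad \|u_f\|_\infty\le1 .
\]
Then for every solver and processor $i$,
\[
\E\Delta(\hat f_i)\lesssim\frac{k+H^2}{n}+\sigma\sqrt{\frac Hn}.
\]
If $\sigma=0$, then $\E\Delta(\hat f_i)\le27k/n$.
\end{theorem}

The subspace appears only in the analysis, so the rule competes with the best choice. Here are three examples, in which $h$ and $v$ are fixed and $\tilde O$ hides powers of $\log N$.
\begin{itemize}
\item \textbf{Finite rank}. If $\ell(f,z)=\sum_{l\le k}\alpha_l(f)\beta_l(z)$, the error is at most $27k/n$. This includes principal component analysis, quartic phase retrieval, and linear costs over any combinatorial set.
\item \textbf{Non-convex Lipschitz losses}. Under Assumption~\ref{as:log}, let $E$ be spanned by the vectors $\ell_f$ over a $\sigma$-net of $\cH$, with $\sigma=n^{-1/(2h+2)}$. For $1$-Lipschitz losses the error is $\tilde O(n^{-\frac12-\frac1{2h+2}})$.
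\item \textbf{Zero--one loss}. A class of VC dimension $v$ has $O(N^v)$ loss vectors, and they have a $\sigma$-net in $\|\cdot\|_P$ of size $O(\sigma^{-2v})$ \cite{Hau95}. Taking $\sigma=n^{-1/(4v+2)}$ gives the error $\tilde O(n^{-\frac12-\frac1{4v+2}})$, with no noise condition.
\end{itemize}
For i.i.d.\ data,
\[
R(\hat f_i)-R(f_\ast)\le\Delta(\hat f_i)+\sup_{f\in\cH}\big[(R-\hat R)(f)-(R-\hat R)(f_\ast)\big].
\]
The supremum is the usual bound for the global ERM. In all three examples, $\E\Delta(\hat f_i)=o(N^{-1/2})$ for $m$ up to a positive power of $N$.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $1\le h\le n$ be an integer. In each case below there are a loss and a data set for which the stated bound holds for \emph{every} partition into $m$ non-empty parts.
\begin{itemize}
\item[(a)] Assumptions~\ref{as:log} and~\ref{as:convex} hold, and for some solver $\frac1m\sum_i\Delta(\hat f_i)\ge h/(576n)$.
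\item[(b)] Assumptions~\ref{as:log} and~\ref{as:convex} hold, and for every solver $\Delta(\bar f)=\frac1m\sum_i\Delta(\hat f_i)\ge\sqrt h/(12n)$.
\item[(c)] Assumption~\ref{as:strong} holds with $\kappa=1$, and $\frac1m\sum_i\|\hat f_i-\hat f\|\ge\sqrt h/(6\eta n)$.
\item[(d)] Provided $N$ is a power of two: $|\cH|<2N$, loss differences are at most one, and for every solver $\frac1m\sum_i\Delta(\hat f_i)\ge1/(30\sqrt n)$.
\end{itemize}
Parts (a)--(c) also hold in expectation for i.i.d.\ data from a suitable distribution, with $R,f_\ast$ in place of $\hat R,\hat f$.
\end{theorem}

No estimator beats the order $N^{-1/2}$ uniformly over convex Lipschitz problems, as the standard two-point test for the example in Section I shows. Together with part (a) and Theorem~\ref{thm:convex}, this determines the best excess risk that a partitioning rule can guarantee for an arbitrary solver, averaged over the processors:
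\[
\Theta\Big(\frac1{\sqrt N}+\frac hn\Big).
\]
By part (b), neither averaging nor a favourable solver allows more than order $\sqrt N$ processors. By part (d), a small entropy $H$ does not by itself give any gain without convexity.

\begin{table*}[t]
\centering
\caption{Excess risk of divide-and-conquer ERM (regularity and confidence constants omitted)}
\label{tab}
\begin{tabular}{lllll}
\toprule
Result & Loss & Partition & Estimator & Bound\\
\midrule
\cite{ZDW13} & strongly convex, Lipschitz Hessian & random & $\bar f$ & $1/N+1/n^2$ (fixed $h$)\\
\cite[Thm.~1]{LDW20} & smooth, strongly convex & random, assumed diverse & $\bar f$ & $h/N$\\
\cite[Thm.~3]{LDW20} & smooth, convex & random & $\bar f$ & $\sqrt{R(f_\ast)/n}+h\log N/n$\\
Theorem~\ref{thm:convex} & convex & routed & each $\hat f_i$ & $1/\sqrt N+h/n$\\
Theorem~\ref{thm:strong} & smooth, strongly convex & routed & each $\hat f_i$ & $1/N+(h\log n/n)^2$\\
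Theorem~\ref{thm:nonconvex} & bounded, rank $k$ & routed & each $\hat f_i$ & global deviation $+\,k/n$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Comparison with Related Work}
Table~\ref{tab} lists the closest risk bounds. Analyses of averaging after a random split must control the bias of the local estimators. They do so through the closed form of least squares \cite{ZDW15,LGZ17} or through higher derivatives \cite{ZDW13,RN16}. Examples in which the bias defeats averaging appear in \cite{ZDW13,SSZ14}. In \cite{LDW20}, a growing number of processors at a fixed positive optimal risk requires squared distances of order at least $1/n$ between local estimators. An earlier paper promotes such diversity algorithmically \cite{LLW18}. Theorem~\ref{thm:strong} instead brings the estimators within distance about $1/n$ of one another.

The choice of partition has been studied for other purposes. Dick et al.\ \cite{Dick17} group similar examples so that local models specialize. Zhao et al.\ \cite{Zhao18} relate the quality of a partition to the speed of an iterative optimizer. Anticlustering heuristics \cite{PK21} exchange examples to make groups resemble one another.

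The idea that $n$ well-chosen points can replace $n^2$ random ones comes from discrepancy theory. It underlies coresets for analytic losses \cite{KL19} and kernel thinning \cite{DM21}. Hanneke et al.\ \cite{HMSY25} study how well an ERM rule can do on the best small subset of a known data set. Selecting examples by their loss under a current model is also an old idea, seen in Clarkson's algorithm \cite{Cla95} and in training heuristics that compare against a reference model \cite{Min22}.

Our results differ from these in two respects.
\begin{itemize}
\item[1)] Theorem~\ref{thm:convex} gives the sharp rate for all convex Lipschitz losses. It does not require the local empirical risks to approximate the global one uniformly at that rate.
\item[2)] The partition is found from local ERMs and their losses. If $\hat f$ or the whole matrix of losses is known, one can instead apply classical balancing theorems \cite{BG81,Mat95}, which for VC classes give a better exponent than ours. Our rule needs neither.
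\end{itemize}

Several ingredients are borrowed. Offering an item to two random processors is the two-choice paradigm of \cite{ABKU99}. A bias that is linear in the current imbalance is the mechanism of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS21}, the closest algorithmic relative of our rule. Splitting a convex loss into a tangent and a non-negative remainder follows Carmon, Livni and Yehudayoff \cite{CLY24}, who proved the bound $\tilde O(n^{-1/2}+h/n)$ for ERM on a random sample. Theorem~\ref{thm:lower}(a) adapts Feldman's construction \cite{Fel16}, and part (d) uses the standard Hadamard example for discrepancy. The main new step is Lemma~\ref{lem:key}.

\section{Conclusion}
For general losses, the accuracy of divide-and-conquer ERM depends on how the data are divided. Routing examples toward processors that fit them badly lets every local ERM attain the centralized rate. For convex Lipschitz losses in finite dimension, no partition gives a better guarantee for an arbitrary solver. Several questions remain.
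\begin{itemize}
\item[1)] The rule moves up to $N$ examples and refits up to two parts per move. It limits the size of each ERM problem, but it communicates much more than one-shot averaging. How few moves suffice?
\item[2)] Our bounds use a random stopping time and first moments. Bounds at a fixed time, with exponential tails, are open.
\item[3)] We do not claim optimal dependence on $h$ and $\kappa$ in Theorem~\ref{thm:strong}, or optimal exponents under Assumption~\ref{as:poly} and in Theorem~\ref{thm:nonconvex}.
\end{itemize}

\section{Proof}
We first prove an inequality that holds for any loss, and then derive the theorems. The data are fixed unless stated otherwise.

\subsection{The Key Idea}
A subscript $t$ refers to the state after $t$ moves. For the analysis we let the process run for all $N$ moves. Put
\[
L_i(\phi)=\sum_{s\in\cS_i}\phi(s),\qquad
X_{ij}=\frac{\ell_{\hat f_i}-\ell_{\hat f_j}}{\rho(\hat f_i,\hat f_j)},\qquad
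a_i=\frac1{2m}\sum_jX_{ij}.
\]
Then $X_{ij}=-X_{ji}$ and $\|a_i\|_\infty\le1/2$. Given the past and the drawn index $s$, a move sends $z_s$ to processor $i$ with probability $(1+a_i(s))/m$.

Up to the factor $\rho$, the quantity $(L_j-L_i)(X_{ij})$ is the extra training loss that $i$ and $j$ would suffer by exchanging their models. We show that the squared imbalance between the parts decreases at a rate proportional to this quantity. The random choices increase the imbalance in all $N$ coordinates, which would be too costly. We therefore use a potential that contains all of the drift but only $k$ coordinates of the noise. The remaining noise is handled with covering numbers.

Let $q=1-1/N$. Define the drift $A_{i,t}\in\R^N$ and the noise $M_{i,t}$, a linear functional, by
\[
A_{i,0}=0,\qquad A_{i,t+1}=qA_{i,t}+\frac{a_{i,t}}m,\qquad
M_{i,t}(\phi)=L_{i,t}(\phi)-P\big((n+A_{i,t})\phi\big).
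\]
Since $\|A_{i,t}\|_\infty\le n/2$, we have
\begin{equation}\label{eq:LQ}
M_{i,t}=L_{i,t}-Q_{i,t}\quad\text{for a measure }0\le Q_{i,t}\le\tfrac32nP .
\end{equation}

\begin{lemma}\label{lem:noise}
Fix $\phi\in\R^N$.
\begin{itemize}
\item[(a)] Given the first $t$ moves, the variables $\xi_i(\phi)=M_{i,t+1}(\phi)-qM_{i,t}(\phi)$ have mean zero, and the sum of their variances is at most $2P\phi^2$.
\item[(b)] If $|\lambda|\,\|\phi\|_\infty\le1/2$, then $\E e^{\lambda M_{i,t}(\phi)}\le e^{4\lambda^2nP\phi^2}$. In particular, $\E M_{i,t}(\phi)=0$ and $\E M_{i,t}(\phi)^2\le8nP\phi^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The conditional mean of $L_{i,t+1}(\phi)$ is $qL_{i,t}(\phi)+P((1+a_{i,t})\phi)/m$. Also,
\begin{equation}\label{eq:Q}
Q_{i,t+1}(\phi)=qQ_{i,t}(\phi)+P\big((1+a_{i,t})\phi\big)/m .
\end{equation}
Hence $\xi_i(\phi)$ is the centred increment of $L_i(\phi)$. A move changes at most two of these sums, each by $\pm\phi(s)$ with $s$ uniform. This proves (a).

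(b) We use the bound $\E e^{U-\E U}\le e^{\E U^2}$, valid for $|U|\le1$. Let $b_t(s)$ be the probability with which $s$ was sent to $i$ at its latest assignment, so that $b_0(s)=1/m$. It always lies in $[\frac1{2m},\frac3{2m}]$. Write $M_{i,t}(\phi)=M'+M''$, where
\[
M'=\sum_s\big(\one\{s\in\cS_{i,t}\}-b_t(s)\big)\phi(s),\qquad
M''=\sum_sb_t(s)\phi(s)-Q_{i,t}(\phi).
\]

For $M'$, condition on the whole sequence of drawn indices, which is independent of the other random choices. The time of the latest assignment of each $s$ is then fixed. Ordered by these times, the terms of $M'$ are martingale differences. Each is $\phi(s)$ times a centred Bernoulli variable with parameter at most $3/(2m)$. Thus $\E e^{2\lambda M'}\le e^{6\lambda^2nP\phi^2}$.

For $M''$, we do not condition on the indices. At move $u$, the sum $\sum_sb(s)\phi(s)$ changes by an amount $\zeta_u$ with $|\zeta_u|\le|\phi(s_u)|/m$, where $s_u$ is the drawn index. In conditional mean this sum obeys the recursion \eqref{eq:Q}, and it starts at $Q_{i,0}(\phi)$. Therefore
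\[
M''=\sum_{u=1}^tq^{t-u}\big(\zeta_u-\E[\zeta_u\mid\text{past}]\big).
\]
Since $\sum_uq^{2(t-u)}\le N$, we get $\E e^{2\lambda M''}\le e^{4\lambda^2NP\phi^2/m^2}\le e^{2\lambda^2nP\phi^2}$. The Cauchy--Schwarz inequality gives the exponential bound. Letting $\lambda\to0$ gives the two moments.
\end{proof}

Taking $\phi\equiv1$ and $\lambda=1/16$ gives $\Pr(|\cS_{i,t}|>2n)\le e^{-n/64}$, which proves the claim about sizes in Section II-A. For a finite family $\mathcal V$ of vectors with $\lambda\|\phi\|_\infty\le1/2$, where $\lambda>0$, Lemma~\ref{lem:noise}(b) and Jensen's inequality give
\begin{equation}\label{eq:max}
\E\max_{\phi\in\mathcal V}\big(|M_{i,t}(\phi)|-4\lambda nP\phi^2\big)\le\frac{\log(2|\mathcal V|)}\lambda .
\end{equation}

Now let $K:\R^N\to\R^N$ be a fixed linear map with $\sum_l\|Ke_l\|_P^2\le k$. Here $k\ge1$ and $(e_l)$ is an orthonormal basis for $\ip\cdot\cdot_P$. An orthogonal projection of rank at most $k$ is an example. Define $W_{i,t}\in\R^N$ by $\ip{W_{i,t}}\phi_P=M_{i,t}(K\phi)$. By Lemma~\ref{lem:noise}(b),
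\begin{equation}\label{eq:W}
\E\|W_{i,t}\|_P^2=\sum_l\E M_{i,t}(Ke_l)^2\le8nk .
\end{equation}
From now on, quantities without a time index are evaluated at time $\nu$, and $I,J$ are independent uniform processors. The bounds above remain valid for $M_I$ and $W_I$, because $\nu$ and $I$ are independent of the process. By symmetry, each $\hat f_i$ has the same law as $\hat f_I$.

\begin{lemma}\label{lem:key}
For every such $K$,
\[
\E(L_J-L_I)(X_{IJ})\le27k+\E(M_J-M_I)(X_{IJ}-KX_{IJ}).
\]
\end{lemma}
\begin{proof}
Put $Y_{i,t}=A_{i,t}+W_{i,t}$. For every $\phi$,
\begin{equation}\label{eq:dec}
L_{i,t}(\phi)=nP\phi+\ip{Y_{i,t}}\phi_P+M_{i,t}(\phi-K\phi).
\end{equation}
Let $\Phi_t=\sum_i\E\|Y_{i,t}\|_P^2$. By \eqref{eq:W}, $\Phi_0\le8Nk$. By Lemma~\ref{lem:noise}(a), $Y_{i,t+1}$ equals $qY_{i,t}+a_{i,t}/m$ plus a conditionally centred vector. The expected squared norms of these vectors sum to at most $2\sum_l\|Ke_l\|_P^2\le2k$. Hence
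\[
\Phi_{t+1}\le\Phi_t+\frac{2q}m\sum_i\E\ip{Y_{i,t}}{a_{i,t}}_P+\frac1{4m}+2k .
\]
By the antisymmetry of $X_{ij}$,
\[
\frac2m\sum_i\ip{Y_{i,t}}{a_{i,t}}_P=-\frac1{2m^2}\sum_{i,j}\ip{Y_{j,t}-Y_{i,t}}{X_{ij,t}}_P .
\]
Sum over $t=0,\dots,N-1$, divide by $N$, and use $\Phi_N\ge0$. This gives
\[
\frac q2\,\E\ip{Y_J-Y_I}{X_{IJ}}_P\le10k+\frac18 .
\]
Since $q\ge3/4$ and $k\ge1$, the expectation is at most $27k$. Now apply \eqref{eq:dec} with $\phi=X_{IJ}$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $\rho\equiv1$, and put $Z_i=\sup_{f\in\cH}\big(|M_i(\ell_f-K\ell_f)|-\frac n4\Delta(f)\big)$. Then
\[
\E\Delta(\hat f_I)\le\frac{27k+4\E Z_I}n .
\]
\end{lemma}
\begin{proof}
The parts form a partition, so $\frac1m\sum_jL_j=nP$. Local optimality gives $L_i(\ell_{\hat f_i})\le0$. Therefore
\[
\E(L_J-L_I)(\ell_{\hat f_I}-\ell_{\hat f_J})
=2\E\big[nP\ell_{\hat f_I}-L_I(\ell_{\hat f_I})\big]\ge2n\,\E\Delta(\hat f_I).
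\]
The variable $(M_J-M_I)(X_{IJ}-KX_{IJ})$ expands into four terms. Their sum is at most $2Z_I+2Z_J+\frac n2(\Delta(\hat f_I)+\Delta(\hat f_J))$. Substitute both bounds into Lemma~\ref{lem:key} and rearrange.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
We need a relative deviation bound for non-negative Lipschitz families. It is proved by discretizing each level set at its own scale.

\begin{lemma}\label{lem:layer}
Let $P$ be a probability measure. Let $M=L-Q$, where $L$ and $Q$ are random non-negative measures with $Q\le2nP$. Suppose that $\E e^{\lambda M(\phi)}\le e^{4\lambda^2nP\phi}$ for all indicator functions $\phi$ and all $|\lambda|\le1/2$. Let $(D_f)_{f\in\cH}$ be fixed functions with $0\le D_f\le2$ and $|D_f-D_{f'}|\le2\|f-f'\|$. Then for $0<\delta\le1$,
\[
\E\sup_f\Big(|M(D_f)|-\frac n8PD_f\Big)\lesssim n\delta+\int_\delta^1\log\big(2C(\cH,\epsilon)\big)\,d\epsilon .
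\]
\end{lemma}
\begin{proof}
Put $\theta=1/130$, $\gamma_l=2(1-\theta)^l$ and $\epsilon_l=\theta\gamma_l/2$ for $l\ge0$. Let $l_\ast$ be the first $l$ with $\epsilon_{l+1}<\delta$, so that $\gamma_{l_\ast}\lesssim\delta$. Let $f^l$ be a point nearest to $f$ in a minimal $\epsilon_l$-net. Then $|D_f-D_{f^l}|\le\theta\gamma_l$. Define
\[
\tilde D_f=\sum_{l<l_\ast}\theta\gamma_l\,\one\{D_{f^l}>\gamma_l\}.
\]

The weights telescope, since $\theta\gamma_l=\gamma_l-\gamma_{l+1}$. The $l$th indicator vanishes unless $D_f>(1-\theta)\gamma_l$, and it equals one if $D_f>(1+\theta)\gamma_l$. Consequently
\[
\frac{1-\theta}{1+\theta}D_f-\gamma_{l_\ast}\le\tilde D_f\le\frac{D_f}{1-\theta},
\qquad\text{so}\qquad |D_f-\tilde D_f|\le2\theta D_f+\gamma_{l_\ast}.
\]
Since $L+Q=M+2Q$, it follows that
\[
|M(D_f-\tilde D_f)|\le2\theta\big(|M(D_f)|+4nPD_f\big)+\gamma_{l_\ast}\big(L(1)+2n\big).
\]

Let $\Xi_l$ be the maximum of $|M(\phi)|-4\theta nP\phi$ over the indicators used at level $l$. As in \eqref{eq:max}, $\E\Xi_l\le\theta^{-1}\log(2C(\cH,\epsilon_l))$. Since $\tilde D_f\le2D_f$,
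\[
|M(\tilde D_f)|\le8\theta nPD_f+\sum_{l<l_\ast}\theta\gamma_l\Xi_l .
\]
Adding the last two displays gives
\[
(1-2\theta)|M(D_f)|\le16\theta nPD_f+\sum_{l<l_\ast}\theta\gamma_l\Xi_l+\gamma_{l_\ast}\big(L(1)+2n\big).
\]
Here $16\theta/(1-2\theta)=1/8$ and $\E L(1)=\E Q(1)\le2n$. Finally, $\gamma_l\lesssim\epsilon_l-\epsilon_{l+1}$, and $[\epsilon_{l+1},\epsilon_l]\subset[\delta,1]$ for $l<l_\ast$. The expectation of the sum is therefore at most a constant times the integral.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}}]
\emph{Empirical bound.} Extend each loss to a convex $1$-Lipschitz function on the whole Hilbert space, by infimal convolution with the norm. By the subdifferential sum rule, there are $g_s\in\partial\ell(\hat f,z_s)$ with $\|g_s\|\le1$ and $\ip{Pg}{f-\hat f}\ge0$ for all $f\in\cH$. Write
\[
\ell_f(s)=\ip{g_s}{f-\hat f}+D_f(s).
\]
The functions $D_f$ satisfy the conditions of Lemma~\ref{lem:layer}, and $PD_f\le\Delta(f)$.

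Let $V$ be a subspace of dimension at most $k$ such that $\operatorname{dist}(f-\hat f,V)\le w$ for all $f\in\cH$. Let $K$ be the orthogonal projection of $\R^N$ onto $\{\ip gv:v\in V\}$. If $u$ is the component of $f-\hat f$ orthogonal to $V$, then
\[
M_i(\ell_f-K\ell_f)=M_i\big(\ip gu-K\ip gu\big)-\ip{W_i}{D_f}_P+M_i(D_f).
\]
We bound the three terms in turn.

The first term is a linear functional of $u$. Sum the second-moment bound of Lemma~\ref{lem:noise}(b) over an orthonormal basis of the Hilbert space. This shows that the expected squared norm of the functional is at most $8nP\|g\|^2\le8n$. Its supremum over $\|u\|\le w$ thus has expectation at most $w\sqrt{8n}$.

For the second term, $PD_f^2\le2PD_f$ gives
\[
|\ip{W_i}{D_f}_P|\le\frac n8PD_f+\frac4n\|W_i\|_P^2 .
\]
By \eqref{eq:W}, the last summand has expectation at most $32k$.

Lemma~\ref{lem:layer} bounds the third term. It applies by \eqref{eq:LQ} and Lemma~\ref{lem:noise}(b). Altogether,
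\[
\E Z_I\lesssim k+w\sqrt n+n\delta+\int_\delta^1\log\big(2C(\cH,\epsilon)\big)\,d\epsilon .
\]
Apply Lemma~\ref{lem:master} and take the infimum over $V$, $k$ and $\delta$.

\emph{Risk bound.} Let the data be i.i.d.\ with law $\mathbb P$. For convex, uniformly Lipschitz integrands on a separable space, every subgradient of the expectation is the expectation of a measurable selection of subgradients \cite[Thm.~2.7.2]{Clarke}. So there is $g(z)\in\partial\ell(f_\ast,z)$ with $\ip{\mathbb Pg}{f-f_\ast}\ge0$ on $\cH$.

Apply Lemma~\ref{lem:layer} to $D_f=\ell(f,\cdot)-\ell(f_\ast,\cdot)-\ip g{f-f_\ast}$, with $(N,\mathbb P)$ in place of $(n,P)$ and with $M=N(P-\mathbb P)$. The exponential condition is the usual binomial bound. Call the supremum in that lemma $\Xi$. For every $f\in\cH$,
\[
\Delta(f)\ge\hat R(f)-\hat R(f_\ast)\ge\frac78\big(R(f)-R(f_\ast)\big)-\|Pg-\mathbb Pg\|-\frac\Xi N .
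\]
We have $\E\|Pg-\mathbb Pg\|\le N^{-1/2}$ and $\E\Xi/N\lesssim\varepsilon_n$. Taking $f=\hat f_i$ proves the risk bound.

\emph{The two covering regimes.} Under Assumption~\ref{as:log}, the convex set $\cH$ has affine dimension at most $h$. Otherwise it would contain an $(h+1)$-dimensional ball, whose covering numbers grow like $\epsilon^{-h-1}$. Hence $w_h=0$, and taking $k=h$ and $\delta\to0$ gives $\varepsilon_n\lesssim h/n$.

Under Assumption~\ref{as:poly}, take $k=\lceil n^{1/(2h+2)}\rceil$ and $\delta=n^{-h}$. The first infimum is $O(n^{-(2h+1)/(2h+2)})$. The second is $O(n^{-h})$ if $h<1$, and $O(\log n/n)$ if $h\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
\begin{proof}
Put $x_i=\eta\|\hat f_i-\hat f\|\le2$. We estimate both sides of Lemma~\ref{lem:key}.

\emph{Left side.} Strong convexity and local optimality give
\[
(L_j-L_i)(X_{ij})\ge\frac\eta4\big(|\cS_i|+|\cS_j|\big)\|\hat f_i-\hat f_j\| .
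\]
The total loss of part $j$ has zero gradient at $\hat f_j$. By strong convexity and smoothness,
\[
x_i\le\|\nabla\hat R(\hat f_i)\|\le\frac GN\sum_j|\cS_j|\,\|\hat f_i-\hat f_j\| .
\]
Averaging over $i$ and $j$, we obtain
\begin{equation}\label{eq:left}
\E(L_J-L_I)(X_{IJ})\ge\frac n{2\kappa}\E x_I .
\end{equation}

\emph{Right side.} Let $K$ project orthogonally onto $\{\ip{\nabla\ell(\hat f,\cdot)}v:v\in\R^h\}$, so that $k=h$. For $f\in\cH$ and unit vectors $v$, define
\[
\psi_{f,v}=\frac{\ip{\nabla\ell(f,\cdot)-\nabla\ell(\hat f,\cdot)}v}{\kappa(\eta\|f-\hat f\|+1/n)},\qquad
U_i=\sup_{f,v}|M_i(\psi_{f,v}-K\psi_{f,v})| .
\]
If $\hat f_i\ne\hat f_j$, let $v$ be the direction of $\hat f_i-\hat f_j$. Then $2X_{ij}$ is the average of $\ip{\nabla\ell(f,\cdot)}v$ over the segment joining these points. Therefore
\begin{equation}\label{eq:res}
|(M_j-M_i)(X_{ij}-KX_{ij})|\le\frac\kappa2(U_i+U_j)\Big(x_i+x_j+\frac1n\Big).
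\end{equation}
This also holds when $\hat f_i=\hat f_j$, since then $X_{ij}=0$.

In the maximum norm, $\psi_{f,v}$ is bounded by one, is $2\eta n$-Lipschitz in $f$, and is $1$-Lipschitz in $v$. The family therefore contains a $(1/n)$-net $\mathcal V$ with $H:=\log(2|\mathcal V|)\lesssim h\log n$. If $H>n$, the first claim follows from $x_i\le2$, so assume $H\le n$.

With $\lambda=\frac12\sqrt{H/n}$, Lemma~\ref{lem:noise}(b) gives $\E\exp(\lambda\max_{\mathcal V}|M_i(\psi)|)\le e^{2H}$. Hence $\E\max_{\mathcal V}M_i(\psi)^2\lesssim nH$. By \eqref{eq:LQ},
\[
U_i\le\max_{\psi\in\mathcal V}|M_i(\psi)|+\frac{|\cS_i|+2n}n+\|W_i\|_P ,
\]
and so $\E U_i^2\lesssim nh\log n$.

For $U\ge0$ and $0\le y\le5$, we have $Uy\le ny/(4\kappa^2)+5\kappa^2U^2/n$. Apply this to \eqref{eq:res}. Lemma~\ref{lem:key} and \eqref{eq:left} then give, for an absolute constant $c$,
\[
\frac n{2\kappa}\E x_I\le27h+\frac n{4\kappa}\E x_I+c\kappa^3h\log n .
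\]
Thus $\E x_I\lesssim\kappa^4h\log n/n$, which is the first claim. It passes to $\bar f$ by the triangle inequality.

For i.i.d.\ data, $\nabla R(f_\ast)=0$, so $\eta\,\E\|\hat f-f_\ast\|\le\E\|\nabla\hat R(f_\ast)\|\le N^{-1/2}$. The second claim follows from the triangle inequality, Markov's inequality, and $R(f)-R(f_\ast)\le\frac G2\|f-f_\ast\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E$. If $\sigma=0$, take $K=\Pi$ in Lemma~\ref{lem:master}. Then $Z_i=0$, and the claim follows.

If $\sigma>0$, let $\Lambda(s)$ be the sum of $e(s)^2$ over an orthonormal basis of $E$, so that $P\Lambda\le k$. Let $\chi$ be the indicator of $\{\Lambda\le k/\sigma^2\}$. Then $P(1-\chi)\le\sigma^2$. The map $K\phi=\chi\,\Pi\phi$ satisfies $\sum_l\|Ke_l\|_P^2\le k$, and
\[
r_f:=\ell_f-K\ell_f=(1-\chi)\ell_f+\chi(u_f-\Pi u_f).
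\]
Hence $Pr_f^2\le2\sigma^2$. Since $|\Pi u_f|\le\sigma\sqrt\Lambda$ pointwise, we also have $\|r_f\|_\infty\le2\sqrt k$.

Apply \eqref{eq:max} to the vectors $r_f$ coming from the net, with $\lambda=\min\{1/(4\sqrt k),\sqrt{H/(n\sigma^2)}\}$. The expected maximum of $|M_i(r_f)|$ over the net is at most $9\sigma\sqrt{nH}+4\sqrt kH$. Replacing any $\ell_f$ by its nearest net point changes $M_i(r_f)$ by at most $(|\cS_i|+2n+\|W_i\|_P)/n$, whose expectation is $\lesssim k$. Therefore $\E Z_I\lesssim k+H^2+\sigma\sqrt{nH}$, and Lemma~\ref{lem:master} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
For (a)--(c), the data consist of $\lfloor m/2\rfloor$ copies of each of the types $1,\dots,b$, where $b\le h$. All remaining examples have type $0$. Each non-zero type has frequency $p\in[\frac1{3n},\frac1{2n}]$. Let $T_i$ be the set of non-zero types missing from part $i$. In any partition, each such type is missing from at least half of the parts, so
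\begin{equation}\label{eq:miss}
\frac1m\sum_i|T_i|\ge\frac b2 .
\end{equation}
Write $f^{(j)}$ for the $j$th coordinate of $f\in\R^h$, and set $f^{(0)}=0$.

(b) Take $b=h$, $\cH=[0,h^{-1/2}]^h$ and $\ell(f,z)=\frac p2\sum_jf^{(j)}-f^{(z)}$. This loss is linear and $1$-Lipschitz, and $\hat R(f)=-\frac p2\sum_jf^{(j)}$. Every local ERM has $\hat f_i^{(j)}=0$ for $j\in T_i$. Hence $\Delta(\hat f_i)\ge p|T_i|/(2\sqrt h)$. Now use \eqref{eq:miss} and linearity.

(a) For $h<12$, the claim follows from (b). Otherwise let $b=\lfloor h/12\rfloor\ge h/24$. Two independent uniform vectors in $\{\pm h^{-1/2}\}^h$ have inner product above $1/2$ with probability at most $e^{-h/8}$. Since $4^be^{-h/8}<1$, there are unit vectors $v_T$, indexed by the subsets $T\subset\{1,\dots,b\}$, with pairwise inner products at most $1/2$.

On the ball of radius $1/2$, put $\ell(f,0)=0$ and
\[
\ell(f,j)=\max\Big\{0,\ \max_{T\ni j}\ip{v_T}f-\frac14\Big\}.
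\]
At $v_T/2$, this loss equals $1/4$ if $j\in T$ and zero otherwise. The solver may therefore return $\hat f_i=v_{T_i}/2$. Since $\hat R(0)=0$, we get $\Delta(\hat f_i)=p|T_i|/4$. By \eqref{eq:miss}, the average is at least $pb/8\ge h/(576n)$.

(c) Take $b=h$ and $\ell_0(f,z)=-f^{(z)}$. Every coordinate of $\hat f$ equals $p/\eta$, whereas $\hat f_i^{(j)}=0$ for $j\in T_i$. Thus
\[
\|\hat f_i-\hat f\|\ge\frac{p\sqrt{|T_i|}}\eta\ge\frac{p|T_i|}{\eta\sqrt h},
\]
and \eqref{eq:miss} gives the claim.

For the i.i.d.\ versions, draw each non-zero type with probability $p$. Its expected number of copies is at most $m/2$, so \eqref{eq:miss} holds in expectation for any data-dependent partition. The rest of each argument is unchanged.

(d) Let $\chi_1,\dots,\chi_{N-1}\in\{\pm1\}^N$ be the non-constant rows of the Walsh--Hadamard matrix, and put $\gamma=1/(10\sqrt n)$. Take one hypothesis with loss zero, and one with loss vector $\gamma\pm\chi_l/4$ for each $l$ and each sign. All hypotheses except the first have $\Delta=\gamma$.

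At least $m/3$ parts $\cS$ satisfy $|\cS|\le3n/2\le3N/4$. For such a part, Parseval's identity gives
\[
\sum_l\Big(\sum_{s\in\cS}\chi_l(s)\Big)^2=|\cS|(N-|\cS|)\ge\frac{N|\cS|}4 .
\]
So some hypothesis has total loss at most $\gamma|\cS|-\sqrt{|\cS|}/8<0$ on $\cS$. Every ERM of this part therefore has $\Delta=\gamma$, and the average over all parts is at least $\gamma/3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LDW20} Y. Liu, L. Ding, and W. Wang, ``Theoretical analysis of divide-and-conquer ERM: Beyond square loss and RKHS,'' arXiv:2003.03882, 2020.
\bibitem{ZDW15} Y. Zhang, J. Duchi, and M. Wainwright, ``Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{LGZ17} S.-B. Lin, X. Guo, and D.-X. Zhou, ``Distributed learning with regularized least squares,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
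\bibitem{ZDW13} Y. Zhang, J. Duchi, and M. Wainwright, ``Communication-efficient algorithms for statistical optimization,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.
\bibitem{Hau95} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
\bibitem{RN16} J. Rosenblatt and B. Nadler, ``On the optimality of averaging in distributed statistical learning,'' \emph{Inf. Inference}, vol. 5, 2016.
\bibitem{SSZ14} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{ICML}, 2014.
\bibitem{LLW18} Y. Liu, J. Li, and W. Wang, ``Max-diversity distributed learning: Theory and algorithms,'' arXiv:1812.07738, 2018.
\bibitem{Dick17} T. Dick, M. Li, V. K. Pillutla, C. White, M.-F. Balcan, and A. Smola, ``Data driven resource allocation for distributed learning,'' in \emph{AISTATS}, 2017.
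\bibitem{Zhao18} S.-Y. Zhao, G.-D. Zhang, M.-W. Li, and W.-J. Li, ``Proximal SCOPE for distributed sparse learning: Better data partition implies faster convergence rate,'' arXiv:1803.05621, 2018.
\bibitem{PK21} M. Papenberg and G. W. Klau, ``Using anticlustering to partition data sets into equivalent parts,'' \emph{Psychological Methods}, vol. 26, 2021.
\bibitem{KL19} Z. Karnin and E. Liberty, ``Discrepancy, coresets, and sketches in machine learning,'' in \emph{COLT}, 2019.
\bibitem{DM21} R. Dwivedi and L. Mackey, ``Kernel thinning,'' in \emph{COLT}, 2021.
\bibitem{HMSY25} S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, ``Data selection for ERMs,'' in \emph{COLT}, 2025.
\bibitem{Cla95} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{Min22} S. Mindermann et al., ``Prioritized training on points that are learnable, worth learning, and not yet learnt,'' in \emph{ICML}, 2022.
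\bibitem{BG81} I. B\'ar\'any and V. S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra Appl.}, vol. 41, 1981.
\bibitem{Mat95} J. Matou\v{s}ek, ``Tight upper bounds for the discrepancy of half-spaces,'' \emph{Discrete Comput. Geom.}, vol. 13, 1995.
\bibitem{ABKU99} Y. Azar, A. Broder, A. Karlin, and E. Upfal, ``Balanced allocations,'' \emph{SIAM J. Comput.}, vol. 29, 1999.
\bibitem{ALS21} R. Alweiss, Y. P. Liu, and M. Sawhney, ``Discrepancy minimization via a self-balancing walk,'' in \emph{STOC}, 2021.
\bibitem{CLY24} D. Carmon, R. Livni, and A. Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' arXiv:2311.05398, 2023.
\bibitem{Fel16} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NIPS}, 2016.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
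\end{thebibliography}
\end{document}
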